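# When Robustness Overfits

Claude

*Autonomous unpublished manuscript*

*Abstract*—A neural network may survive every admissible failure of its neurons on every training example, and still break on new inputs. We ask how many examples rule this out, whatever the learning scheme. The answer is governed by the VC dimension of the sets on which networks are safe from failures, and we give tight bounds on this dimension.

For a hard-sigmoid network with $W$ weights and $L$ layers of $N$ neurons, the dimension without failures is known to be of order $WL\log N$. Let $f_l$ neurons fail in layer $l$. In a wide range of parameters, we show that the dimension is $\Theta(W(L+\sum_l f_l)\log N)$ for crashed neurons and $\Theta(W(L+\sum_l f_l(L-l+1))\log N)$ for Byzantine neurons. A single first-layer neuron that can send different values on different synapses raises it to $\Theta(WLN)$. The upper bounds hold for all continuous piecewise linear activations. The lower bounds hold for all Lipschitz squashing functions, including the logistic sigmoid.

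We give three applications. The first shows that robustness can overfit even when accuracy does not. The second determines the VC dimension of deep ReLU networks under $\ell_\infty$ attacks on their inputs. The third shows that moderate weights and some slack in accuracy remove the extra need for data.

## I. INTRODUCTION

The fault tolerance of neural networks is usually paid for in hardware, by replicating neurons [2]. El Mhamdi and Guerraoui [1] treat a network as a distributed system and bound the damage done by crashed and Byzantine neurons. Their bound, the Forward Error Propagation, depends only on the topology, the size of the weights and the Lipschitz constant of the activation. Later work evaluated such bounds experimentally [3] and treated random failures [4].

A network whose Forward Error Propagation is large may nevertheless be robust, and the evidence then has to come from data. Suppose that computation is free, so that every combination of failures can be tried on every training example. Suppose that the network passes all these tests. *How large must the training set be for us to conclude that the network is robust on most inputs?* A dilemma between robustness and the amount of training data is suggested in [1, Section V-C], but not quantified. To our knowledge, this paper is the first to quantify it. Like [1], we leave the learning scheme unrestricted.

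One might expect failures to cost nothing, since they add no parameters. For a single layer this is essentially right. For multilayer networks, the number of examples needed per weight is of the following order.

| Failures | Examples per weight |
|---|---|
| none (known [5]) | $L\log N$ |
| $f$ crashes | $(L+f)\log N$ |
| $f_l$ Byzantine neurons in layer $l$ | $\big(L+\sum_l f_l(L-l+1)\big)\log N$ |
| two-faced neurons, the earliest in layer $l_0$ | $L\log N+N(L-l_0+1)$ |

Thus a crash costs as much as one more layer. A Byzantine neuron costs as much as all the layers between it and the output. A *two-faced* neuron, which sends different values to different receivers, costs as much as all the neurons between it and the output, and further two-faced neurons downstream cost nothing more.

The closest earlier results come from learning theory. Bartlett, Harvey, Liaw and Mehrabian [5] settled the failure-free case. For attacks on inputs, Montasser, Hanneke and Srebro [6] built classes whose robust loss has a much larger VC dimension than the class itself. Attias, Kontorovich and Mansour [7] showed that $k$ possible corruptions per input multiply the dimension by $O(\log k)$. Applied to crashes, the arguments of [5] and [7] give the product $Lf$ where we obtain the sum $L+f$. The argument of [7] does not cover Byzantine neurons, which have infinitely many behaviours. We know of no earlier lower bound that grows with the number of failures.

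Our upper bounds use the principle, going back to Warren [8], [9], that a region of $\mathbb R^W$ can be identified by $W$ constraints. We adapt it to constraints that vary from point to point. The layer-by-layer count of [5], [10] then needs to be applied to only $W$ executions, however many failure scenarios there are. Our lower bounds start from bit extraction [5], [10]. The new ingredient is that the failures *guess* the digits of a weight, so that the network only has to check the guess.

Section II gives the model. Section III treats a single layer, and Section IV proves the multilayer bounds. Section V presents the applications, and Section VI discusses what remains open.

## II. MODEL

### A. Neural Computation

A network has $d$ inputs and $L$ layers of $N$ neurons. Each neuron applies the activation function $\varphi$ to an affine function of the signals from the preceding layer. The output is an affine function of the signals from layer $L$. As in [1], the input and output nodes do not fail. The weights, biases included, form a vector $w\in\mathbb R^W$. If $L\ge2$ and $d\le N$, then $W=\Theta(LN^2)$.

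We call $\varphi$ *squashing* if it is nondecreasing and $K$-Lipschitz for some $K$, with limits $0$ at $-\infty$ and $1$ at $+\infty$. We call it *piecewise linear* if it is continuous and has finitely many affine pieces. The hard sigmoid $\min(1,\max(0,t))$ has both properties.

### B. Failures and Robustness

Fix a transmission capacity $C\ge1$, an accuracy $\epsilon>0$ and a failure distribution $(f_l)_{l=1}^L$. Let $f=\sum_l f_l$. Implicit constants depend only on $\varphi$ and $C$.

**Definition 1.** *(Failures) In a* scenario, *at most $f_l$ neurons of each layer $l$ fail. We consider three types of failure.*

- *A* crashed *neuron sends $0$.*
- *A* Byzantine *neuron sends one arbitrary value of $[-C,C]$ on all its outgoing synapses.*
- *A* two-faced *neuron sends a separate value of $[-C,C]$ on each outgoing synapse.*

*These values are multiplied by the synaptic weights, like any other signal.*

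For an example $(x,y)$, let $E(w;x,y)$ be the largest distance between $y$ and the output on $x$, over all scenarios of the given type. It is continuous in $w$, being a maximum over a compact set.

**Definition 2.** *(Robustness dimension) A network is* safe *at $(x,y)$ if $E(w;x,y)\le\epsilon$. A set of examples in $[0,1]^d\times\mathbb R$ is* shattered *if, for each of its subsets, some $w$ is safe on that subset and unsafe on the rest. We denote by $D$ the largest size of a shattered set.*

Robustness in the sense of [1] asks for safety at $(x,F(x))$ for all $x$, where $F$ is the target function.

### C. Robustness and Data

The dimension $D$ answers our question in both directions.

**Enough data.** Draw $O((D\log\frac1\alpha+\log\frac1\beta)/\alpha)$ independent examples from any distribution. By [11], with probability at least $1-\beta$, every network that is safe on the sample is safe on a set of probability at least $1-\alpha$.

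**Too little data.** Take the uniform distribution on a shattered set of size $D$. For every sample of size at most $D/100$, some network is safe on the sample and unsafe with probability at least $0.99$.

We use the following form of Warren's theorem [8], [12].

**Lemma 1.** *Any $r\ge1$ polynomials of degree at most $\Delta\ge1$ in $k$ real variables take at most $(8e\Delta r)^k$ sign vectors in $\{-1,0,1\}^r$.*

We also use the elementary fact that $2^m\le m^{O(W)}2^{h}$ implies $m=O(W\log W+h)$.

## III. SINGLE-LAYER NEURAL NETWORKS

In a single layer the effects of failures add up, so the worst scenario is found by sorting. The usual failure-free bound therefore survives.

**Theorem 1.** *Let $L=1$ and let $\varphi$ be piecewise linear. For every type and number of failures, $D=O(W\log W)$.*

*Proof:* Fix $m$ examples. Let $a_j$ be the output weight of neuron $j$, and $o_{ij}$ its correct signal on example $i$. Partition $\mathbb R^W$ by the signs of the $a_j$ and by the position of every neuron's input, on every example, relative to the breakpoints of $\varphi$. In each part, $o_{ij}$ and $|a_j|$ are affine in $w$.

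Let $u^+_{ij}$ and $u^-_{ij}$ be the largest increase and the largest decrease of the output that the failure of neuron $j$ can cause. For crashes, $u_{ij}^\pm=\mp a_jo_{ij}$. For the other two types, $u_{ij}^\pm=C|a_j|\mp a_jo_{ij}$. Refine the partition by the signs of all $u^\pm_{ij}$ and all $u^\pm_{ij}-u^\pm_{ij'}$.

In either direction, the worst scenario fails the neurons with the largest positive values, up to $f$ of them. In each part, the extreme outputs are therefore fixed quadratic polynomials in $w$. Safety is decided by comparing them with $y_i\pm\epsilon$.

Three applications of Lemma 1 show that at most $(O(mN^2))^{3W}$ subsets of the examples occur as safe sets. Shattering thus forces $m=O(W\log W)$. ∎

## IV. MULTILAYER NETWORKS AND BYZANTINE FAILURES

### A. Tight Bounds on the Robustness Dimension

Define

$$
H=\begin{cases}
(L+f)\log N & \text{for crashed neurons,}\\[2pt]
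\big(L+\sum_l f_l(L-l+1)\big)\log N & \text{for Byzantine neurons,}\\[2pt]
L\log N+N(L-l_0+1) & \text{for two-faced neurons.}
\end{cases}
$$

In the last case we assume $f\ge1$, and $l_0$ is the first layer with $f_l>0$.

**Theorem 2.** *Let $d\le N$, $20\le L\le N^{0.99}$ and $f\le N^{0.99}$, with $N$ sufficiently large.*

1. *If $\varphi$ is piecewise linear, then $D=O(WH)$.*
2. *If $\varphi$ is squashing and $\sum_{l\le L-6}f_l\ge f/2$, then $D=\Omega(WH)$.*

The condition in part 2 only says that the last six layers do not hold most of the failures. It holds, for instance, when all $f_l$ are equal. Under this condition, $D=\Theta(WH)$ for the hard sigmoid.

### B. Upper Bound

The following lemma counts regions that are described locally by polynomials. Only polynomials that are relevant *at the same point* need to be combined.

**Lemma 2.** *Let $\Omega_1,\dots,\Omega_r\subseteq\mathbb R^W$ be disjoint, nonempty and closed. Suppose that each point $w$ of their union has a finite nonempty list $\mathcal P(w)$ of real polynomials of degree at most $\Delta\ge1$ with this property: every $w'$ at which these polynomials have the same signs as at $w$ lies in the same $\Omega_t$ as $w$. Let $A$ be the number of $W$-tuples of polynomials whose entries all belong to a common list. Then*
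$$r\le (W+1)\,A\,(2\Delta^2)^W.$$

*Proof:* Almost every point of $\mathbb R^W$ has a unique nearest point in a given closed set, since the distance function is differentiable almost everywhere. Choose $c$ with a unique nearest point $w_t$ in each $\Omega_t$, and let $h(w)=\|w-c\|^2$. We count the points $w_t$.

**A variety through $w_t$.** Start with $V_0=\mathbb C^W$. Suppose that some polynomial of $\mathcal P(w_t)$ vanishes at $w_t$ but not on all of $V_j$. Call it $P_{j+1}$, and let $V_{j+1}$ be an irreducible component of $V_j\cap\{P_{j+1}=0\}$ containing $w_t$. The dimension drops at each step, so the process stops at some $V=V_k$ with $k\le W$.

There are at most $(W+1)A$ possible sequences $P_1,\dots,P_k$. By Bézout's inequality, the degrees of the components of $V_j\cap\{P_{j+1}=0\}$ sum to at most $\Delta\deg V_j$. Hence each sequence leads to at most $\Delta^W$ varieties $V$.

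Let $X$ be the set of common real zeros of all real polynomials of degree at most $\Delta$ that vanish on $V$. It depends only on $V$ and contains $w_t$. Summing the squares of a basis of these polynomials gives $X=\{Q=0\}$, with $Q\ge0$ of degree at most $2\Delta$.

Every member of $\mathcal P(w_t)$ that vanishes at $w_t$ vanishes on $V$, hence on $X$. The other members keep their signs near $w_t$. So a neighbourhood of $w_t$ in $X$ lies in $\Omega_t$, and $w_t$ is a strict local minimum of $h$ on $X$.

**Few local minima.** It remains to show that $h$ has at most $(2\Delta)^W$ strict local minima on $X$. Given finitely many of them, centre disjoint closed balls at them, so small that each centre is the only minimum of $h$ on the part of $X$ in its ball.

By compactness, for large $\lambda$ the polynomial $h+\lambda Q$ is larger on the whole boundary of each ball than at its centre. This persists when a small linear form is added. By Sard's theorem, the form can be chosen so that all real critical points are nondegenerate. Each ball then contains a nondegenerate solution of $W$ equations of degree less than $2\Delta$. Bézout's theorem allows at most $(2\Delta)^W$ such solutions. ∎

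*Proof of Theorem 2, part 1:* Fix examples $(x_i,y_i)$, $1\le i\le m$. We show that the number of their subsets that occur as safe sets is at most

$$m^W\,2^{O(WH)}.\tag{1}$$

Since $\log W=O(H)$, this gives $D=O(WH)$.

**The adversary's variables.** A *run* consists of an example and an admissible set $S$ of failed neurons. There are at most $m(N+1)^f$ runs. We describe the values sent by $S$ by a vector $z\in[-C,C]^q$. For crashes, $q=0$. For Byzantine neurons, $q=f$, with $f_l$ coordinates reserved for layer $l$.

For two-faced neurons, we treat each of the $2^W$ orthants of $\mathbb R^W$ separately, which does not affect (1). Let $\sigma_{jk}\in\{\pm1\}$ be the sign of the weight $w_{jk}$ in the orthant. The possible total contributions of the failed predecessors $k$ of a receiver $j$ are exactly
$$z_j\sum_k\sigma_{jk}w_{jk},\qquad z_j\in[-C,C].$$
We use this formula to extend $E$ from the orthant to all of $\mathbb R^W$. One variable per receiver suffices, so $q=N(L-l_0)+1$.

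**The regions.** Choose one weight vector for each safe set $Y$ that occurs. Let $\hat\epsilon>\epsilon$ be no larger than any value of $E$ that these vectors take at their unsafe examples. Define
$$\Omega_Y=\{w:\ E(w;x_i,y_i)\le\epsilon\text{ for }i\in Y,\quad E(w;x_i,y_i)\ge\hat\epsilon\text{ for }i\notin Y\}.$$
These sets are disjoint, nonempty and closed.

**The lists.** Partition $\mathbb R$ into intervals on which $\varphi$ is affine. A *pattern* $\pi$ for a run assigns one interval to each correct neuron. It is *realized* at $w$ if, for some $z\in[-C,C]^q$, the input of each correct neuron lies in its interval.

Replace $\varphi$ at each correct neuron by the affine function that $\pi$ prescribes. This gives a formal input $s_u^\pi$ for each correct neuron $u$, and a formal output $F^\pi$. They are affine in $z$, with coefficients of degree at most $L+1$ in $w$. Moreover, $s_u^\pi$ depends only on the part of $\pi$ before the layer of $u$.

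Let $\Gamma_\pi(w)$ be the matrix with $q+1$ columns whose rows are the coefficients of the following affine functions of $z$:

- $s^\pi_u-t$, for every correct neuron $u$ and breakpoint $t$;
- $F^\pi-y_i\pm\epsilon$ and $F^\pi-y_i\pm\hat\epsilon$;
- $z_j\pm C$ for every $j$, and the constant $1$.

Let $\mathcal P(w)$ consist of all minors of $\Gamma_\pi$, over all runs and all patterns realized at $w$. Their degrees are at most $\Delta=(L+1)(q+1)=N^{O(1)}$.

The signs of the minors of $\Gamma_\pi$ determine whether any given system of strict or weak inequalities on its rows has a solution $z$. Indeed, by Motzkin's transposition theorem, a system is unsolvable exactly when its suitably oriented rows have a nonnegative linear dependency involving a strict row, where $1>0$ counts as strict. The dependency can be taken to have minimal support. The supports and signs of minimal dependencies are given by minors, by Cramer's rule.

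Now let $w\in\Omega_Y$, and suppose that $\mathcal P(w)$ has the same signs at $w'$ as at $w$. We claim that, for every run and every $l$, the same partial patterns on layers $1,\dots,l$ are realized at $w$ and at $w'$.

This is trivial for $l=0$. A partial pattern on $l-1$ layers that is realized at both points extends to a full pattern $\pi$ realized at $w$. Whether any given extension to layer $l$ is realized is a question about inequalities on the rows of $\Gamma_\pi$. It therefore has the same answer at both points, which proves the claim by induction.

Adding an output row to these systems shows that $w$ and $w'$ agree on whether $E>\epsilon$ and on whether $E\ge\hat\epsilon$, for every example. Thus $w'\in\Omega_Y$, and Lemma 2 applies.

**Counting tuples.** A tuple is specified by $W$ runs, a pattern for each run, and a minor for each pattern. The patterns must be realized at a common $w$, by vectors $z^{(1)},\dots,z^{(W)}$. Hence
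$$A\le\big(m(N+1)^f\mu\big)^WJ,\tag{2}$$
where $\mu$ bounds the number of distinct minors of one matrix, and $J$ bounds the number of jointly realized patterns for $W$ fixed runs.

We bound $J$ layer by layer. Let $q_l$ be the number of coordinates of $z$ that can affect the inputs of layer $l$. Once the patterns of the earlier layers are fixed, those of layer $l$ are determined by the signs of $O(WN)$ polynomials of degree at most $L+2$ in $W(1+q_l)$ variables. Lemma 1 leaves $N^{O(W(1+q_l))}$ possibilities. There are also trivially at most $2^{O(WN)}$. Thus
$$\log J=O\Big(W\sum_{l=1}^L\min\{(1+q_l)\log N,\ N\}\Big).$$
For crashes, $q_l=0$. For Byzantine neurons, $\sum_lq_l=\sum_lf_l(L-l)$. For two-faced neurons, $q_l=0$ when $l\le l_0$. In all three cases, $\log J=O(WH)$.

For the first two types, $\mu=N^{O(q+1)}=2^{O(H)}$. For two-faced neurons, only $O(q)$ rows involve $z$. The other rows are multiples of one coordinate vector, so a nonzero minor uses at most one of them. Hence $\mu=N^{O(1)}2^{O(q)}=2^{O(H)}$ again.

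Finally, $f\log(N+1)=O(H)$ in all cases; for two-faced neurons this uses $f\le N^{0.99}$. Substituting into (2) and applying Lemma 2 gives (1). ∎

### C. Checking a Guess

We describe the lower-bound construction first as an idealized layered *circuit*. Its units read affine functions of the preceding layer, and are of two kinds.

- A *step* reads $t$ and outputs $1$ if $t>0$, and $0$ otherwise.
- A *gate* reads $t$ and $g$, where $g$ is always $0$ or $1$, and outputs $gt$. A gate with $g\equiv1$ is a *copy*.

The first layer reads the input $x$. The circuit may also receive real numbers called *guesses*, each read by a single copy in some layer. The output $v$ is that of a step in the last layer.

Emulating such units by sigmoids is classical [13]. Here, however, an adversary can choose a guess that leaves a neuron halfway between $0$ and $1$. The next lemma makes that useless.

**Lemma 3.** *Let $\varphi$ be squashing. Consider a circuit with $k$ layers of at most $u$ units, whose input and guesses range over a bounded set $Z$. Let $Z_0\subseteq Z$ be a finite set on which no step reads $0$, and let $\delta>0$. There is a network with $k+1$ layers of at most $3u+1$ neurons whose last neuron outputs $\hat v$, with*
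$$\hat v\le v+\delta\ \text{ on }Z,\qquad \hat v\ge v-\delta\ \text{ on }Z_0.$$
*Each guess is read by a single neuron, in the same layer as in the circuit.*

*Proof:* Choose $\eta>0$ such that all steps read values with $|t|\ge3\eta$ on $Z_0$. Since $\varphi$ is Lipschitz, nondecreasing and nonconstant, some $t_0$ has $\varphi'(t_0)>0$. Represent a gate by two neurons, combined as
$$\frac{\varphi(t_0+\lambda t-G(1-g))-\varphi(t_0-G(1-g))}{\lambda\varphi'(t_0)}.$$
Represent a step by $\varphi(Gt)$, and attach to it a *warning*
$$\varphi(G(t+2\eta))-\varphi(G(t-2\eta)).$$
A warning is nonnegative whatever value it reads.

Suppose that $t$ and $g$ are exact and bounded. Taking $\lambda$ small and then $G$ large achieves the following to any desired precision. Gates are correct. Steps are correct when $|t|\ge\eta$. Warnings equal $1$ when $|t|\le\eta$, and $0$ when $|t|\ge3\eta$.

Choose $(\lambda,G)$ for each layer, from the last to the first, so that the error of each layer is negligible relative to the Lipschitz constants of the later ones. Call a layer *ambiguous* if, in the ideal evaluation, one of its steps reads a value in $(-\eta,\eta)$. Let $\omega_l$ be the sum of the warnings of layer $l$, and let $v'\in[0,1]$ be the signal of the neuron representing $v$. Our choice ensures three properties:

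- if $l$ is the first ambiguous layer, then $\omega_l\ge3/4$;
- if no layer is ambiguous, then $|v'-v|\le1/8$;
- on $Z_0$, every $\omega_l$ is at most $1/8$.

With $r_1=0$ and $G$ large, add the neurons
$$r_{l+1}=\varphi\big(G(r_l+\omega_l-\tfrac12)\big)\quad(l<k),\qquad \hat v=\varphi\big(G(v'-r_k-\omega_k-\tfrac12)\big).$$
If some layer is ambiguous, then $r_l+\omega_l\ge3/4$ from the first such layer on, so $\hat v\le\delta$. If none is and $v=0$, then again $\hat v\le\delta$. On $Z_0$, every $r_l$ is at most $1/8$, so $v=1$ gives $\hat v\ge\varphi(G/8)\ge1-\delta$. The remaining cases follow from $0\le\hat v\le1$. ∎

Call a quantity *available* at a layer if it is an affine function of that layer's outputs. One copy per layer keeps it available afterwards.

To *extract a base-$M$ digit* of an available number $z$, use one copy of $z$ and $M-1$ steps reading $z-j/M$, for $1\le j<M$. The digit $a$ is the sum of the steps, and lies in $\{0,\dots,M-1\}$ for every real $z$. The remainder $Mz-a$ and every function of $a$ are then available.

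A *track* extracts digits from successive remainders, one per layer. If it extracts $k$ digits, then any prescribed digits are obtained by feeding it the midpoint of the corresponding interval of length $M^{-k}$. In that case none of its steps reads $0$.

**Lemma 4.** *Let $d,L,N$ be as in Theorem 2, let $n=\lfloor N/80\rfloor$, and let $M\ge2$ be a power of two. Consider at most $n/M$ tracks, arranged in one of two ways.*

- *(a) Each track reads a guess in some layer $l+1$, where $0\le l\le L-6$. It extracts digits in a prescribed nonempty interval of layers between $\max(l+2,6)$ and $L-4$.*
- *(b) There is one track and no guess. The track uses layers $\lfloor L/2\rfloor+1,\dots,L-4$.*

*Let $B$ be the total number of bits in the extracted digits. There is a set $\mathcal X\subseteq[0,1]^d$ of $\Omega(WB)$ inputs such that every $\mathcal Y\subseteq\mathcal X$ has a circuit, with $L-2$ layers of at most $10n$ units, satisfying:*

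1. *for $x\in\mathcal X\setminus\mathcal Y$, all guesses give $v=0$;*
2. *for $x\in\mathcal Y$, some choice of midpoints as guesses gives $v=1$, with no step reading $0$.*

*Proof:* Write $[\cdot]$ for an indicator, and let $T=\lfloor L/2\rfloor-6$. Number the extracted bits $b_1,\dots,b_B$ by layer, then by track, then by decreasing significance. A position $p\le B$ is specified by a layer and a rank within that layer, counted from $0$. Both are smaller than $n$.

**Addresses.** The inputs in $\mathcal X$ have first coordinate $\sum_{i=1}^5a_in^{-i}+n^{-5}/2$, and all other coordinates $0$. The $a_i$ are base-$n$ digits such that $a_1<T$ and $(a_4,a_5)$ specifies a position $p$. There are $Tn^2B=\Omega(WB)$ such inputs.

Layers $1$ to $5$ extract the five digits. We keep all $5n$ indicators $[a_i=j]$ available from then on.

**The table.** For each $(a_1,a_2,a_3)$, let $\tau_{a_1a_2a_3}\in[0,1)$ be the $B$-bit number whose $p$-th bit is $1$ exactly when the input with address $(a_1,a_2,a_3,p)$ lies in $\mathcal Y$. For each $0\le h<T$, layer $6+h$ contains the $n$ gates
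$$[a_3=j]\cdot\sum_i\tau_{hij}\,[a_2=i],\qquad 0\le j<n.$$
A gate in the next layer multiplies their sum by $[a_1=h]$, and the results are accumulated. Thus $\tau=\tau_{a_1a_2a_3}$ is available at layer $\lfloor L/2\rfloor$. In case (b), we feed $\tau+2^{-B-1}$ to the track.

**The check.** We accumulate $\hat\tau=\sum_jb_j2^{-j}$, which is available at layer $L-4$. For a bit $b$ of rank $j$ extracted in layer $k$, a step in layer $k+1$ reads
$$b+[a_4=k]+[a_5=j]-\tfrac52.$$
These steps sum to the addressed bit $b_p$, which is thus available at layer $L-3$.

Two steps in layer $L-3$ read $\hat\tau-\tau\pm2^{-B-1}$. Their difference is $[\hat\tau=\tau]$, because both numbers are multiples of $2^{-B}$. The output step, in layer $L-2$, reads $b_p+[\hat\tau=\tau]-3/2$.

So $v=1$ exactly when the extracted bits are those of $\tau$ and the addressed bit is $1$. This proves both properties.

Each layer needs at most $n$ units for extracting the address, $5n$ for the indicators, $n$ for the table, $n$ for the tracks and $n$ for selecting $b_p$. A bounded number of further units suffices for the rest. ∎

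### D. Tightness

The failures will supply the guesses. They could also strike the checking circuit itself. We prevent this from mattering by keeping the network silent unless *all* permitted failures before the last layer fall on designated neurons.

*Proof of Theorem 2, part 2:* Set $\delta=1/(20C)$. Take tracks as in Lemma 4, to be specified at the end, and fix $\mathcal Y\subseteq\mathcal X$. Emulate the circuit by Lemma 3. Here $Z_0$ contains one accepting evaluation for each $x\in\mathcal Y$, and $Z$ covers the bounded range of the guesses defined below. The neuron $\hat v$ lies in layer $L-1$. We add two kinds of neurons.

**Baits.** A bait has zero incoming synaptic weights and constant correct signal $1/2$. We write $o$ for a signal received from a bait. Each layer $l\le L-1$ gets baits as follows.

For crashes, it gets $f_l$ groups of $M$ baits. Put $e_l=\sum(1-2o)-f_l$, summed over all baits of the layer. A group with signals $o_0,\dots,o_{M-1}$ supplies the guess
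$$\sum_j\frac{j+1/2}{M}\,(1-2o_j).$$
Crashing only bait $j$ of the group produces the midpoint for digit $j$.

For the other two types, the layer gets $f_l$ baits. Put $e_l=\frac2C\sum(o-C)$. A bait supplies the guess $\kappa(C-o)$, where $\kappa=2(f+1)/\delta$. A two-faced bait can supply different guesses to different tracks.

Call layer $l$ *spent* if exactly $f_l$ of its baits fail. No other neuron of a spent layer can fail. As computed by any receiver,
$$e_l\le0\ \text{ always},\qquad e_l\le-1\ \text{ if layer $l$ is not spent}.\tag{3}$$
Conversely, the adversary can spend all layers and supply any required midpoints while keeping every $e_l\ge-\delta$. For crashes, it fails one bait per group, and each track will extract a single digit. For the other types, a guess $z\in(0,1)$ is sent as $C-z/\kappa$, and every signal not determined by a guess is $C$.

**Guards.** Every layer gets $R=\lceil C(f+1)/\delta\rceil$ guards. Let $\bar g_l$ be the average of the signals that a receiver gets from the guards of layer $l$. If all correct guards of that layer send at most $a\ge0$, then $-\delta\le\bar g_l\le a+\delta$.

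Choose $G$ with $\varphi(-G/4)\le\delta$ and $\varphi(G/4)\ge1-\delta$. The guards of layer $1$ output a constant that is at least $1-\delta$. For $l\le L-2$, those of layer $l+1$ compute
$$\varphi\big(G(\bar g_l+e_l-\tfrac12)\big).$$
Those of layer $L$ compute $\varphi(Gt)$, where
$$t=\hat v+2C(\bar g_{L-1}+e_{L-1}-1)-\tfrac12.$$
The output of the network is $4\epsilon\,\bar g_L$.

**Safety outside $\mathcal Y$.** Suppose that some layer $l\le L-1$ is not spent. By (3), $\bar g_l+e_l\le\delta$. By induction, $\bar g_k+e_k\le2\delta$ for all $l\le k\le L-1$. Whatever happens to the circuit, the signal $\hat v$ is at most $C$. So, for every input,
$$t\le C+2C(2\delta-1)-\tfrac12\le-\tfrac14.$$

Suppose instead that all layers $l\le L-1$ are spent. Then the emulated circuit and the guards of these layers are intact. For $x\in\mathcal X\setminus\mathcal Y$, Lemmas 3 and 4 give $\hat v\le\delta$, so again $t\le-1/4$.

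In both cases the output has absolute value at most $8\delta\epsilon\le\epsilon/2$.

**Failure on $\mathcal Y$.** For $x\in\mathcal Y$, let the adversary spend all layers $l\le L-1$, supply the accepting guesses, and leave layer $L$ intact. By induction, $\bar g_l\ge1-\delta$ for $l\le L-1$. Then
$$t\ge1-\delta-4C\delta-\tfrac12\ge\tfrac14,$$
and the output is at least $4\epsilon(1-\delta)\ge2\epsilon$.

The examples $(x,0)$, $x\in\mathcal X$, are therefore shattered, and $D=\Omega(WB)$.

**Choice of tracks.** Unless stated otherwise, let $M=2^{\lfloor0.005\log_2N\rfloor}$, so that $(f+1)M\le n$ for large $N$. A track fed by a bait of layer $l\le L-6$ has room for
$$L-3-\max(l+2,6)\ \ge\ (L-l+1)/7$$
digits. We use four arrangements.

- For every type of failure, arrangement (b) gives $B=\Omega(L\log N)$.
- For crashes, give each group in a layer $l\le L-6$ a track with one digit. Then $B=\Omega(f\log N)$.
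- For Byzantine neurons, give each bait in a layer $l\le L-6$ a track of full length. These layers hold at least half of the failures and have the largest factors $L-l+1$. So $B=\Omega(\sum_lf_l(L-l+1)\log N)$.
- For two-faced neurons, the hypothesis gives $l_0\le L-6$. Take $M=2$, and let one bait of layer $l_0$ feed $\lfloor n/2\rfloor$ tracks of full length. Then $B=\Omega(N(L-l_0+1))$.

For each type, the better of its two arrangements has $B=\Omega(H)$.

Each layer uses at most $30n+1$ neurons for the circuit, $n$ baits and $n$ guards. This is fewer than $N/2$. The remaining neurons get zero weights. ∎

## V. APPLICATIONS

### A. Assessing Robustness from Experiments

The networks built above are accurate everywhere in the absence of failures. What overfits is their robustness alone.

**Corollary 1.** *Assume the hypotheses of Theorem 2, part 2, with $f\ge1$. Suppose that some network with $L$ layers of $\lfloor N/2\rfloor$ neurons approximates a target $F$ within $\epsilon/2$ in every scenario. There are a constant $c>0$ and a distribution on $[0,1]^d$ such that, for every sample of at most $cWH$ inputs labelled by $F$, some network with $L$ layers of $N$ neurons*

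- *approximates $F$ within $\epsilon$ on the whole cube when nothing fails,*
- *is safe on the sample, and*
- *is unsafe with probability at least $0.99$.*

*Proof:* Use the uniform distribution on $\mathcal X$, and let $\mathcal Y$ be the complement of the sample. Run the given network beside that of Section IV-D, and add their outputs. The second network contributes at most $\epsilon/2$ in absolute value on the sample. It does the same on the whole cube when nothing fails, since some layer is then not spent. On $\mathcal Y$, it can be made to contribute at least $2\epsilon$. ∎

Theorem 2 also gives a bound that holds for every algorithm. Suppose that the weights of a hard-sigmoid network are hidden, and that exhaustive fault injection reveals whether it is safe at each of $m$ random examples. We want to predict its safety on new examples, with error at most $\alpha\le1/8$ and confidence $1-\beta\ge0.99$. The optimal sample size for learning a class of dimension $D$ is $\Theta((D+\log\frac1\beta)/\alpha)$ [14], [15]. Under the hypotheses of Theorem 2, this task therefore takes $\Theta((WH+\log\frac1\beta)/\alpha)$ examples.

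### B. Attacks on the Inputs

An adversarial example can be viewed as a bounded Byzantine failure of all the input nodes. Suppose that no neuron fails, and define safety by the worst case over perturbations of $x\in\mathbb R^d$.

**Corollary 2.** *Let $\varphi$ be the ReLU or the hard sigmoid. Let $d\le N^{0.99}$ and $20\le L\le N^{0.99}$, with $N$ sufficiently large.*

1. *If each input has at most $k$ perturbations, then $D=O(W(L\log N+\log k))$.*
2. *If all perturbations of $\ell_\infty$ norm at most $\rho>0$ are allowed, then $D=\Theta(WLd\log N)$.*

*Proof:* For part 1, repeat the proof of (1) with $q=0$ and $mk$ runs. For the upper bound in part 2, repeat it with $m$ runs and the perturbation as $z\in[-\rho,\rho]^d$, so that $q=q_l=d$.

For the lower bound, rescale the first coordinate in Lemma 4 so that no perturbation changes an address. For $2\le j\le d$, feed the perturbed coordinate $x_j/\rho$ to a track of full length, with $l=0$ and $M=2^{\lfloor0.005\log_2N\rfloor}$. If $d=1$, use arrangement (b). In both cases $B=\Omega(Ld\log N)$.

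Apply Lemma 3 to the hard sigmoid with $\delta=1/20$. Pass $\hat v\in[0,1]$ unchanged through layer $L$, and output $4\epsilon\hat v$. A hard sigmoid is a difference of two ReLUs and fewer than $N/2$ neurons per layer are used, so the bound holds for ReLU networks too. ∎

Part 1 replaces the product $O(WL\log N\cdot\log k)$, which follows from [5] and [7], by a sum. The reason is that the exponent of $m$ in (1) is $W$, whereas in the growth bound of [5] it is of order $WL$.

### C. Balancing Robustness and Ease of Learning

Small weights and a small Lipschitz constant reduce the Forward Error Propagation [1]. A standard covering argument shows that, given some slack in accuracy, they also remove the cost in data.

**Proposition 1.** *Let $\varphi$ be squashing, $d\le N$ and $0<\gamma<1$. Consider networks with all weights in $[-w_m,w_m]$, and put $\Lambda=(N+1)C\max(K,1)\max(w_m,1)$. For every type and number of failures, a sample of size*
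$$O\Big(\frac{W(L\log\Lambda+\log\frac1\gamma)+\log\frac1\beta}{\alpha}\Big)$$
*has the following property with probability at least $1-\beta$. Every such network that is safe on the sample satisfies $E\le\epsilon+\gamma$ on a set of probability at least $1-\alpha$.*

*Proof:* Fix a scenario, and change each weight by at most $\xi$. The largest change $u_l$ of a signal in layer $l$ satisfies $u_l\le\Lambda(u_{l-1}+\xi)$, with $u_0=0$. The same inequality holds for the output. So $E$ changes by at most $\xi(2\Lambda)^{L+1}$.

A grid of $\exp O(W(L\log\Lambda+\log\frac1\gamma))$ networks therefore approximates every $E$ within $\gamma/2$. By a union bound, with probability at least $1-\beta$, each grid network that has $E\le\epsilon+\gamma/2$ on the sample satisfies this inequality on a set of probability at least $1-\alpha$. Apply this to the grid network nearest to the given one. ∎

For fixed $\epsilon$, the overfitting in Corollary 1 thus requires $\log\Lambda=\Omega(H/L)$. The very large weights of our construction cannot be avoided when $H$ is much larger than $L\log N$.

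## VI. CONCLUDING REMARKS

Failures add no parameters to a network, but they let more digits of each parameter affect its behaviour. We determined how many, up to a constant factor. The three types of failure obey the same upper bound in a single layer and follow three different laws in a deep network.

Our bounds match for the hard sigmoid, when $L$ and $f$ are at most $N^{0.99}$ and the failures are not concentrated in the last six layers. For the logistic sigmoid we proved the lower bounds and Proposition 1, but no matching upper bound for unrestricted weights.

Corollary 1 rules out a guarantee that covers all learning schemes, and Proposition 1 shows that a scheme which keeps its weights moderate escapes it. It remains open whether some scheme that keeps the architecture fixed can always learn a safe network from $O(WL\log N)$ examples, at constant error, whenever a safe network exists.
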